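# DEPTH SEPARATION AND DENSITY-WIDTH TRADE-OFFS FOR NEURAL NETWORKS WITH UNRESTRICTED WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deshpande, Goyal and Karmalkar separated depth-2 from depth-3 sigmoidal networks for a whole class of input densities. They need polynomially bounded weights, and densities that vary by a bounded factor on small balls. Separations with unrestricted weights are also known, but for particular distributions.

We remove the weight restriction and enlarge the class at the same time. Suppose that a density on the unit ball of $\mathbb R^d$ gives constant mass to a set $S$, and that its maximum on $S$ is at most $R$ times its minimum on the $r$-neighbourhood of $S$. No continuity is assumed. If $R\le \mathrm{poly}(d)^d$ and $r\ge 1/\mathrm{poly}(d)$, then for random $\theta_j$ of large enough polynomial size, with high probability, approximating $\sin(\sum_j\theta_jx_j^2)$ to small constant error needs exponential width at depth 2. This holds for all weights and all locally bounded measurable activations, while polynomial size suffices at depth 3. For a second random target, which is $L$-Lipschitz, and for constant $r$, we prove the width lower bound $L^{d-1}/R$ up to a factor $(d\log L)^{O(d)}$. An example shows that, when activations are arbitrary, this trade-off is optimal up to such a factor.

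## 1 INTRODUCTION

A depth separation exhibits a function that a small deep network can approximate and that no small shallow network can. Depth-2 networks are universal approximators (Cybenko, 1989), so such a result is a statement about size. It also depends on the input distribution under which the error is measured. This paper studies how little needs to be assumed about that distribution when nothing is assumed about the weights.

Eldan & Shamir (2016) proved an exponential separation between depths 2 and 3 with unrestricted weights, under a heavy-tailed density designed for their Fourier argument. Daniely (2017) treated the uniform distribution on a product of two spheres, with exponentially bounded weights.

Deshpande et al. (2018) asked whether such separations survive a change of distribution. They showed that $\sin(\pi N\|\mathbf x\|^2)$ is hard for depth-2 sigmoidal networks under every density that is within constant factors of uniform along the segments of a suitable set. Their proof replaces the network by a low-degree polynomial. It therefore needs a bound on the weights, and the frequency $N$ must exceed that bound. They name the removal of this restriction as a goal.

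Unrestricted weights have since been handled on bounded domains. Zhu & Ren (2026) prove an exponential lower bound against sums of arbitrary ridge functions under the uniform distribution on a cube. They also report earlier results of this kind for the uniform distribution on a ball and for the Gaussian. Appendix E discusses other work.

A lower bound for the uniform distribution transfers by comparison to a density whose values vary by a factor $R$, but the guaranteed error is then divided by $R$. In high dimension, $R$ is easily exponential. For instance, a 2-bi-Lipschitz change of variables can make a uniform density jump by a factor $2^{\Omega(d)}$. We ask whether a separation with *constant* error survives such changes, and how the required width depends on $R$.

## 2 OUR RESULTS

Our first target is the function of Deshpande et al. (2018) with its axes stretched at random. Consider any density that varies by a factor of at most $\mathrm{poly}(d)^d$ on the $1/\mathrm{poly}(d)$-neighbourhood of some set of constant mass. Theorem 1 shows that, with high probability, this target needs exponential width at depth 2. The weights are unrestricted, and each neuron may have its own locally bounded measurable activation. The class contains the densities of Deshpande et al. (2018), with constant uniformity parameters, and all $\mathrm{poly}(d)$-bi-Lipschitz images of the uniform distribution.

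We then find how far a result of this form can go. For a random $L$-Lipschitz target and neighbourhoods of constant radius, Theorem 2 shows that the width $n$ must satisfy $nR\gtrsim L^{d-1}$. Theorem 3 constructs densities under which every bounded $L$-Lipschitz function is approximated, with suitable activations, at $nR\lesssim L^{d-1}$. Both statements hide factors $(d\log L)^{O(d)}$. In fixed dimension they match up to powers of $\log L$.

The lower bounds have two steps. First, we show that a width-$n$ network on a bounded domain can only correlate with a set of frequencies whose effective volume in each spherical shell is proportional to $n$. This is a bounded-domain substitute for the Fourier tubes of Eldan & Shamir (2016). Second, multiplying an arbitrary density by a random phase spreads out its Fourier transform within each shell. The second step uses only the $L_2$-norm of the density, which is why no smoothness is needed.

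## 3 $L_2$-SEPARATION OF DEPTH-2 VS. DEPTH-3 FOR ROUGH INPUT DENSITIES

Throughout, $d\ge2$, $\mathbb B^d$ is the closed unit ball, $v_d$ is its volume, and $|E|$ is the Lebesgue measure of $E$. Logarithms are natural, and $C$ denotes sufficiently large absolute constants. We write $S^r=\{\mathbf x:\operatorname{dist}(\mathbf x,S)<r\}$.

For $n\ge1$, let $\mathcal R_n$ be the class of functions
$$F(\mathbf x)=\sum_{i=1}^n h_i(\langle \mathbf w_i,\mathbf x\rangle),$$
where the $\mathbf w_i$ are unit vectors and the $h_i:\mathbb R\to\mathbb R$ are Borel and locally bounded. It contains every depth-2 network of width $n$ with such activations, whatever its weights and biases.

Let $0<\gamma,r\le1$ and $R\ge1$. We call a probability density $\mu$ on $\mathbb B^d$, extended by zero, **$(\gamma,r,R)$-balanced** if there are a Borel set $S\subseteq\mathbb B^d$ and a number $a>0$ with
$$\int_S\mu\ge\gamma,\qquad \mu\ge a\ \text{ a.e. on } S^r,\qquad \mu\le Ra\ \text{ a.e. on } S.$$
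Here are three examples. The last two are checked in Appendix C.2.

- Any density with $\sup\mu\le R\inf\mu$ on $\mathbb B^d$ that gives mass $\gamma$ to $\mathbb B(0,1-r)$ is $(\gamma,r,R)$-balanced.
- If $T:\mathbb B^d\to\mathbb B^d$ changes distances by a factor of at most $\Lambda$ in either direction, then the image of the uniform distribution under $T$ is $(1-\epsilon,\ \epsilon/(d\Lambda),\ \Lambda^{2d})$-balanced for every $0<\epsilon<1$.
- A density satisfying the hypotheses of Theorem 1 of Deshpande et al. (2018), with parameters $\alpha,\beta,\gamma,r$, is $(\gamma/2,\ r,\ 2\beta^2/(\alpha^2\gamma r^d))$-balanced.

**Theorem 1.** *Let $\mu$ be $(\gamma,r,R)$-balanced, $0<\epsilon<1$ and $N\ge3$. Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[N,2N]$, and put*
$$G(\mathbf x)=\sin\Big(\sum_{j=1}^d\theta_jx_j^2\Big).$$
*With probability at least $1-2^{-d}$, every $F\in\mathcal R_n$ with*
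$$n\le\frac{\epsilon^3}{R^{3/2}N\log N}\left(\frac{Nr^2}{Cd}\right)^{d/2}\tag{1}$$
*satisfies $\int(G-F)^2\mu\ge\gamma/2-\epsilon$.*

*In particular, if $\gamma$ is constant, $r\ge1/\mathrm{poly}(d)$, $R\le\mathrm{poly}(d)^d$ and $d$ is large, then a suitable $N=\mathrm{poly}(d)$ forces error at least $\gamma/4$ at all widths up to $d^d$.*

This target is nearly zero on balls about the origin of radius much less than $N^{-1/2}$. It therefore cannot tolerate $R$ much beyond $N^{d/2}$. The next target does better.

**Theorem 2.** *Let $\mu$ be $(\gamma,r,R)$-balanced, $0<\epsilon<1$ and $N\ge3$. Let $p\ge d\log N$ be an integer and $m=2400p^3$. Put*
$$G(\mathbf x)=\sin\Big(\sum_{l=1}^m\sin(\langle\boldsymbol\omega_l,\mathbf x\rangle+b_l)\Big),$$
*where each $b_l$ is uniform on $[0,2\pi]$, each $\boldsymbol\omega_l$ is a sum of two uniform points of $[-N,N]^d$, and all choices are independent. With probability at least $1-2e^{-p}$, every $F\in\mathcal R_n$ with*
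$$nR\le\frac{\epsilon^4}{Cp^6}\left(\frac{rN}{\sqrt{8pd}}\right)^{d-1}\tag{2}$$
*satisfies $\int(G-F)^2\mu\ge\gamma/2-\epsilon$.*

This target is $2mN\sqrt d$-Lipschitz. Given $L\ge3$, take $p=\lceil d\log L\rceil$ and $N=L/(2m\sqrt d)$. We obtain an $L$-Lipschitz target for which the conclusion holds whenever
$$nR\le\epsilon^4\,(rL)^{d-1}\,(Cd\log L)^{-6d}.\tag{3}$$
(If this choice gives $N<3$, then no $n\ge1$ satisfies (3).)

**Theorem 3.** *Let $0<\epsilon<1$, $L\ge1$ and $q=\lceil CdL/\epsilon\rceil$. For each $j\in\{0,\dots,d-1\}$ there is a $(1-\epsilon,\ 1/2,\ R)$-balanced density $\mu$, with $R=5^dq^j/\epsilon$, that has the following property. For every $L$-Lipschitz $G:\mathbb B^d\to[-1,1]$, some $F\in\mathcal R_n$ with $n=q^{d-1-j}$ satisfies $\int(G-F)^2\mu\le6\epsilon$.*

Here $nR\le(Cd/\epsilon)^dL^{d-1}$, so neither the exponent of $L$ nor that of $R$ in (3) can be improved. This optimality concerns $\mathcal R_n$. We do not claim it for the logistic activation alone.

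**Remark.** The target has to be random, because no fixed target is hard for all balanced densities. For any measurable $G:\mathbb B^d\to[-1,1]$, some interval of length $\epsilon$ has a preimage $S$ in $\mathbb B(0,1/2)$ with $|S|\ge\epsilon2^{-d}v_d/3$. Mix the uniform distributions on $S$ and on $\mathbb B^d$ with weights $1-\epsilon$ and $\epsilon$. The result is $(1-\epsilon,\ 1/2,\ 3\cdot2^d/\epsilon^2)$-balanced, and under it a constant approximates $G$ with error at most $5\epsilon$. On the other hand, by a union bound, one target from Theorem 2 is hard for any prescribed list of $e^p/4$ balanced densities.

**Remark.** The lower bound on $\mu$ is used only to control $\int_{S^r}F^2$. Suppose we know only that $\int_S\mu\ge\gamma$ and $\mu\le b$ on $S$. Then the same proofs apply to all networks with $|F|\le M$ on $S^r$, where $M\ge1$, on taking $R=\max(1,bM^2|S^r|)$. We do not treat arbitrary holes in the support and unbounded outputs together.

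The separation follows by combining Theorem 1 or 2 with the standard depth-3 construction. A $\Lambda$-Lipschitz function on $[-1,1]$, bounded by $\Lambda$, is uniformly $\epsilon$-approximated by a depth-2 logistic network with width and weights $\mathrm{poly}(\Lambda,1/\epsilon)$ (Debao, 1993; Lemma 7 of Deshpande et al., 2018). Each of our targets is the sine of a sum of $k$ Lipschitz ridge functions, with $k=d$ or $k=m$. We (i) approximate each summand within $\epsilon/2k$, (ii) approximate the sine within $\epsilon/2$ on the range of the resulting sum, and (iii) compose. This gives a depth-3 logistic network with uniform error $\epsilon$ on $\mathbb B^d$, and with size and weights $\mathrm{poly}(d,k,N,1/\epsilon)$.

## REFERENCES

C. Bortolotto, F. Ganacim, and R. I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800, 2026.

G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 1989.

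A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

A. Das, S. Gollapudi, R. Kumar, and R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.

C. Debao. Degree of approximation by superpositions of a sigmoidal function. *Approximation Theory and its Applications*, 9, 1993.

A. Deshpande, N. Goyal, and S. Karmalkar. Depth separation and weight-width trade-offs for sigmoidal neural networks. 2018.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

D. Foschi. Maximizers for the Strichartz inequality. *Journal of the European Mathematical Society*, 9, 2007.

V. Kůrková and M. Sanguineti. Probabilistic lower bounds for approximation by shallow perceptron networks. *Neural Networks*, 91, 2017.

B. F. Logan and L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Mathematical Journal*, 42, 1975.

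V. Maiorov. On best approximation by ridge functions. *Journal of Approximation Theory*, 99, 1999.

V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

P. Petrushev. Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, 30, 1998.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In *COLT*, 2025.

R. S. Strichartz. Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations. *Duke Mathematical Journal*, 44, 1977.

L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. *Journal of Machine Learning Research*, 23, 2022.

G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Second edition, Cambridge University Press, 1944.

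Z. Zhu and J. Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251, 2026.

## A PROOFS OF THEOREMS 1 AND 2

We use Propositions 5, 6 and 7, which are stated in Appendix B and proved in Appendix D.

Write the target as $G=\sin\phi$. Take $S$ and $a$ from the definition of a balanced density, and put $u=\mu\mathbf 1_S$. Since the classes $\mathcal R_n$ increase with $n$, we fix the largest $n$ allowed by the theorem.

**Reduction to a correlation bound.** Suppose that, for $c\in\{1,2\}$ and all $F\in\mathcal R_n$,
$$\Big|\int Fe^{ic\phi}u\Big|^2\le\kappa\,\|u\|_2^2\int_{S^r}F^2,\qquad\text{where }\kappa R\le\epsilon^2/25.\tag{4}$$
We have $\|u\|_2^2\le Ra$ and $\int_{S^r}F^2\le a^{-1}\|F\|_{L_2(\mu)}^2$. Hence
$$\Big|\int_SFe^{ic\phi}\mu\Big|\le\frac\epsilon5\,\|F\|_{L_2(\mu)}.$$
Taking $F=1$ and $c=2$ gives
$$\int_SG^2\mu=\frac12\int_S(1-\cos2\phi)\,\mu\ge\frac\gamma2-\frac\epsilon{10}.$$
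Now let $F\in\mathcal R_n$. If $\|F\|_{L_2(\mu)}>2$, its error exceeds $1$ and we are done. Otherwise, take $c=1$ and imaginary parts to get $|\int_SFG\mu|\le2\epsilon/5$. Therefore
$$\int(G-F)^2\mu\ge\int_SG^2\mu-2\int_SFG\mu\ge\frac\gamma2-\epsilon.$$
It remains to prove that (4) holds with the stated probabilities. Put $A=nd^{d/2}r^{1-d}$.

*Proof of Theorem 1.* Apply Proposition 6 with $N$ and with $2N$. It shows that both $\phi$ and $2\phi$ are $(3,\tau,W,\delta)$-dispersive, with
$$\tau=(12/N)^{d/2},\qquad W=20N\sqrt{d\log2N},\qquad\delta=N^{-d}.$$
Apply Proposition 5 to each of them with $t=2^d$. With probability at least $1-2\cdot8^{-d}\ge1-2^{-d}$, the first inequality in (4) holds with
$$\kappa=54\cdot2^d(\tau WA)^{2/3}+162N^{-2d}.$$
Using (1) and $r\le1$,
$$\tau WA\le40\sqrt d\,(12/C)^{d/2}\,\epsilon^3R^{-3/2}.$$
So the first term of $\kappa R$ is at most $\epsilon^2/50$ when $C$ is large. Since $n\ge1$, (1) also gives $R\le\epsilon^2(N/C)^{d/3}$. So the second term of $\kappa R$ is at most $\epsilon^2/50$ as well. □

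*Proof of Theorem 2.* By Proposition 7, both $\phi$ and $2\phi$ are $(p,\tau,W,\delta)$-dispersive, with
$$\tau=2p(\sqrt{8p}/N)^d,\qquad W=33mN\sqrt d,\qquad\delta=N^{-d}.$$
Apply Proposition 5 to each of them with $t=e$. With probability at least $1-2e^{-p}$, the first inequality in (4) holds with
$$\kappa=54e\,(\tau WA)^{1-1/p}+162N^{-2d}.$$
Since $d\le p$ and $m=2400p^3$, (2) gives
$$\tau WA=66\,pmd\sqrt{8p}\;n\left(\frac{\sqrt{8pd}}{rN}\right)^{d-1}\le\frac{C_1\epsilon^4}{CR},$$
where $C_1$ is an absolute constant that does not depend on $C$. Also by (2), $R\le\epsilon^4N^d/C\le e^p$, so $R^{1/p}\le e$. For $C\ge C_1$ we use $1-1/p\ge1/2$ to get
$$\kappa R\le54e^2(C_1/C)^{1/2}\epsilon^2+162\epsilon^4/C.$$
This is at most $\epsilon^2/25$ when $C$ is large. □

## B CORRELATION OF DEPTH-2 NETWORKS WITH RANDOM PHASES

We write $\hat g(\boldsymbol\xi)=\int g(\mathbf x)e^{-i\langle\boldsymbol\xi,\mathbf x\rangle}d\mathbf x$ and $d\nu=(2\pi)^{-d}d\boldsymbol\xi$. Thus $\int|\hat g|^2d\nu=\|g\|_2^2$.

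### B.1 THE FREQUENCIES SEEN BY A DEPTH-2 NETWORK

On the whole space, the Fourier transform of a sum of $n$ ridge functions of moderate growth is supported on $n$ lines. Cutting the sum off to a bounded domain gives each term a Fourier tail. With unrestricted weights, these tails cannot be bounded term by term. The following proposition involves only the norm of the whole sum.

**Proposition 4.** *Let $\mathbf w_1,\dots,\mathbf w_n$ be unit vectors, $r>0$ and $A=nd^{d/2}r^{1-d}$. There is a continuous $\chi:\mathbb R^d\to[0,1]$ with two properties.*

*(a) For all $\rho_0\ge0$ and $W>0$,*
$$\int_{\rho_0\le\|\boldsymbol\xi\|<\rho_0+W}\chi\,d\nu\le AW.$$

*(b) If $F\in\mathcal R_n$ has these directions, and $g\in L_2(\mathbb R^d)$ vanishes outside a bounded Borel set $S$, then*
$$\Big|\int Fg\Big|^2\le\int_{S^r}F^2\cdot\int|\hat g|^2\chi\,d\nu.$$

The bound in (a) does not depend on $\rho_0$. This matters because a rough density may have energy at arbitrarily high frequencies.

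### B.2 RANDOM PHASES

Let $p\ge2$ be an integer. We call a random function $\phi:\mathbb R^d\to\mathbb R$ **$(p,\tau,W,\delta)$-dispersive** if there is a fixed continuous $\eta:\mathbb R^d\to[-1,1]$, with $\eta\ge1/3$ on $\mathbb B^d$, such that $\psi=\eta e^{i\phi}$ satisfies the following conditions.

- **(D1)** For every outcome, there is a finite complex measure $\sigma$ on $\{\|\boldsymbol\omega\|\le W\}$ such that $\psi_0(\mathbf x)=\int e^{i\langle\boldsymbol\omega,\mathbf x\rangle}d\sigma(\boldsymbol\omega)$ satisfies $|\psi-\psi_0|\le\delta$ on $\mathbb R^d$.
- **(D2)** For every $v\in L_2(\mathbb R^d)$, we have $\mathbb E\int|\widehat{\psi v}|^{2p}d\nu\le\tau^{p-1}\|v\|_2^{2p}$.

The first condition says that multiplication by $\psi$ moves frequencies by at most $W$, up to a small error. The second says that it spreads them over a volume of about $1/\tau$ or more.

**Proposition 5.** *Let $\phi$ be $(p,\tau,W,\delta)$-dispersive, let $u\in L_2$ vanish outside a Borel set $S\subseteq\mathbb B^d$, and let $t>1$, $r>0$ and $A=nd^{d/2}r^{1-d}$. With probability at least $1-t^{-p}$, every $F\in\mathcal R_n$ satisfies*
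$$\Big|\int Fe^{i\phi}u\Big|^2\le\Big(54t(\tau WA)^{1-1/p}+162\delta^2\Big)\,\|u\|_2^2\int_{S^r}F^2.$$

The phases of both our targets are dispersive.

**Proposition 6.** *For $N\ge3$, the phase $\phi(\mathbf x)=\sum_j\theta_jx_j^2$ of Theorem 1 is $(3,\ (12/N)^{d/2},\ 10N\sqrt{d\log N},\ N^{-d})$-dispersive.*

**Proposition 7.** *Let $\phi(\mathbf x)=\sum_l\sin(\langle\boldsymbol\omega_l,\mathbf x\rangle+b_l)$, with the parameters of Theorem 2. For $c\in\{1,2\}$, the phase $c\phi$ is $(p,\ 2p(\sqrt{8p}/N)^d,\ 33mN\sqrt d,\ N^{-d})$-dispersive.*

## C TIGHTNESS OF THE TRADE-OFF, AND EXAMPLES

### C.1 PROOF OF THEOREM 3

The idea is to let the fine digits of one coordinate reveal the approximate values of $j$ other coordinates.

*Proof.* **The density.** Let $s=1/(2\sqrt d)$ and $K=[-s,s]^d\subseteq\mathbb B(0,1/2)$. Write $\mathbf x=(t,\mathbf y,\mathbf z)\in\mathbb R\times\mathbb R^j\times\mathbb R^k$, where $k=d-1-j$.

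Cut $[-s,s]^j$ into $q^j$ congruent cubical cells. Each has diameter at most $1/q$. Cut $[-s,s]$ into $q^{j+1}$ equal intervals and label them cyclically by the cells. Let $D(t)$ be the cell that labels the interval containing $t$, and let $\mathbf y(t)$ be its centre. Define
$$S=\{(t,\mathbf y,\mathbf z)\in K:\mathbf y\in D(t)\},\qquad\mu=(1-\epsilon)\frac{\mathbf 1_S}{|S|}+\epsilon\frac{\mathbf 1_{\mathbb B^d}}{v_d}.$$
Then $|S|=q^{-j}d^{-d/2}$, the $1/2$-neighbourhood of $S$ lies in $\mathbb B^d$, and $\epsilon/v_d\le\mu\le1/|S|$ on $\mathbb B^d$. Since $v_dd^{d/2}\le(2\pi e)^{d/2}\le5^d$, the density is $(1-\epsilon,\ 1/2,\ 5^dq^j/\epsilon)$-balanced.

**An approximation that is polynomial in $\mathbf z$.** Extend $G$ to $\mathbb R^d$ by composing it with the nearest-point map onto $\mathbb B^d$. This preserves its bound and its Lipschitz constant.

We use Jackson's theorem in the following form (see DeVore & Lorentz, 1993). There is a positive linear operator from $C[-1,1]$ to the polynomials of degree less than $q$ that fixes constants and changes an $L$-Lipschitz function by $O(L/q)$ in the uniform norm.

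For $|t|\le s$, apply this operator in each coordinate of $\mathbf z\in[-1,1]^k$ to $G(t,\mathbf y(t),\mathbf z)$. We obtain
$$F_0(\mathbf x)=\sum_{\boldsymbol\alpha\in\{0,\dots,q-1\}^k}h_{\boldsymbol\alpha}(t)\,\mathbf z^{\boldsymbol\alpha},$$
where the $h_{\boldsymbol\alpha}$ are bounded and piecewise continuous. Set them to zero for $|t|>s$. By positivity, $|F_0|\le1$ on $\mathbb B^d$. On $S$ we have $|F_0-G|\le O(dL/q)+L/q\le\epsilon$. The complement of $S$ has mass at most $\epsilon$, so
$$\int(G-F_0)^2\mu\le\epsilon^2+4\epsilon\le5\epsilon.$$

**Passing to ridge functions.** It suffices to show that $F_0$ lies in the $L_2(\mu)$-closure of $\mathcal R_{q^k}$. Since $\mu$ is bounded, we may replace each $h_{\boldsymbol\alpha}$ by a polynomial that is close to it in $L_2[-1,1]$. Let $H_{\boldsymbol\alpha}$ be a polynomial whose derivative of order $|\boldsymbol\alpha|$ is $h_{\boldsymbol\alpha}$. Then
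$$h_{\boldsymbol\alpha}(t)\mathbf z^{\boldsymbol\alpha}=\partial_{\mathbf v}^{\boldsymbol\alpha}H_{\boldsymbol\alpha}(t+\langle\mathbf v,\mathbf z\rangle)\Big|_{\mathbf v=0}=\lim_{\zeta\to0}\zeta^{-|\boldsymbol\alpha|}\sum_{\boldsymbol\beta\le\boldsymbol\alpha}(-1)^{|\boldsymbol\alpha-\boldsymbol\beta|}\binom{\boldsymbol\alpha}{\boldsymbol\beta}H_{\boldsymbol\alpha}(t+\zeta\langle\boldsymbol\beta,\mathbf z\rangle),$$
uniformly on $\mathbb B^d$. For a given $\zeta$, all these expressions use the same $q^k$ directions $(1,0,\zeta\boldsymbol\beta)$, with $\boldsymbol\beta\in\{0,\dots,q-1\}^k$. Their sum over $\boldsymbol\alpha$ therefore lies in $\mathcal R_{q^k}$. □

**Remark.** The set $S$ occupies the same fraction of each of the $q^d$ congruent subcubes of $K$. So the densities for different $j$ give identical masses to these subcubes, and $G$ varies by at most $\epsilon$ on each subcube. Nevertheless the required width falls from about $L^{d-1}$ to $1$ as $j$ grows. For $\mathcal R_n$, it is not determined by the distribution at the scale on which the target varies.

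**Remark.** A single activation suffices in Theorem 3, at three times the width. Maiorov & Pinkus (1999) construct an analytic, strictly increasing sigmoidal activation such that $3n$ neurons approximate any sum of $n$ continuous ridge functions on $\mathbb B^d$ arbitrarily well.

### C.2 EXAMPLES OF BALANCED DENSITIES

**Bi-Lipschitz images.** A $\Lambda$-Lipschitz map increases volume by a factor of at most $\Lambda^d$. So the image density lies between $\Lambda^{-d}/v_d$ and $\Lambda^d/v_d$ almost everywhere on $T(\mathbb B^d)$.

Take $S=T(\mathbb B(0,1-\epsilon/d))$, which has mass at least $1-\epsilon$. By invariance of domain, the image of the open unit ball is open, and its boundary lies in the image of the unit sphere. That boundary is at distance at least $r=\epsilon/(d\Lambda)$ from $S$. Hence $S^r\subseteq T(\mathbb B^d)$.

**The densities of Deshpande et al. (2018).** Their hypotheses provide a set $C'$ of mass at least $\gamma$ with the following property. For $\mathbf z\in C'$, the density induced on each diameter of $\mathbb B(\mathbf z,r)$ lies between $\alpha$ and $\beta$ times the uniform one.

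Thus $\mu\ge(\alpha/\beta)\mu(\mathbf z)$ on $\mathbb B(\mathbf z,r)$. Integrating over this ball gives $\mu(\mathbf z)\le\beta/(\alpha v_dr^d)$. Now take $S=\{\mathbf z\in C':\mu(\mathbf z)\ge\gamma/(2v_d)\}$, which has mass at least $\gamma/2$, and $a=\alpha\gamma/(2\beta v_d)$.

## D PROOFS OF THE CORRELATION BOUNDS

### Proof of Proposition 4

We use the following classical facts about Bessel functions (Watson, 1944). Put $q_\lambda(\rho)=2\lambda J_\lambda(\rho)^2/\rho$. For $\lambda>0$ and $\rho>0$:

1. If $C_k^\lambda$ is the Gegenbauer polynomial of degree $k$, then $\int_{-1}^1C_k^\lambda(t)(1-t^2)^{\lambda-1/2}e^{-i\rho t}dt$ is a constant multiple of $\rho^{-\lambda}J_{k+\lambda}(\rho)$.
2. $\int_0^\infty q_\lambda=1$, and $q_\lambda=J_\lambda(J_{\lambda-1}+J_{\lambda+1})$.
3. $J_\lambda(\rho)^2+2\sum_{k\ge1}J_{\lambda+k}(\rho)^2=\int_0^\rho q_\lambda\le1$. For $\lambda=0$, the left side equals $1$.

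Fact 2 gives $q_\lambda\le\frac12J_{\lambda-1}^2+J_\lambda^2+\frac12J_{\lambda+1}^2$. Summing, and using fact 3 at order $d/2-1\ge0$, we get
$$\sum_{k\ge0}q_{k+d/2}\le J_{d/2-1}^2+2\sum_{k\ge0}J_{k+d/2}^2\le1.\tag{5}$$

*Proof.* **Definition of $\chi$.** Let $Q$ be the open ball of radius $s=r/2$ about the origin. We use the decomposition of ridge functions on a ball due to Logan & Shepp (1975) and Petrushev (1998).

For a unit vector $\mathbf w$, let $U_{k,\mathbf w}(\mathbf x)$ be $C_k^{d/2}(\langle\mathbf w,\mathbf x\rangle/s)$, normalized in $L_2(Q)$. The marginal density of $t=\langle\mathbf w,\mathbf x\rangle$ on $Q$ is proportional to $(s^2-t^2)^{(d-1)/2}$. So the $U_{k,\mathbf w}$, $k\ge0$, form an orthonormal basis of the functions of $t$ in $L_2(Q)$.

Moreover, $U_{k,\mathbf w}$ is orthogonal to every polynomial in $\mathbf x$ of degree less than $k$. To see this, let $\mathbf y$ denote the coordinates orthogonal to $\mathbf w$. The average of $t^l\mathbf y^{\boldsymbol\beta}$ over a slice with fixed $t$ is zero if $|\boldsymbol\beta|$ is odd. If $|\boldsymbol\beta|$ is even, it is a multiple of $t^l(s^2-t^2)^{|\boldsymbol\beta|/2}$. Thus averaging over slices turns a polynomial into a polynomial in $t$ of no larger degree.

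It follows that the complex spaces $V_k=\operatorname{span}\{U_{k,\mathbf w_i}:i\le n\}$ are mutually orthogonal. Each has dimension at most $n$. Let $\mathcal B$ be a union of orthonormal bases of the $V_k$, with its elements extended by zero outside $Q$. Let $P$ be the orthogonal projection of $L_2(Q)$ onto their closed span. With $e_{\boldsymbol\xi}(\mathbf x)=e^{i\langle\boldsymbol\xi,\mathbf x\rangle}$, define
$$\chi(\boldsymbol\xi)=\frac{\|Pe_{\boldsymbol\xi}\|^2_{L_2(Q)}}{|Q|}=\frac1{|Q|}\sum_{b\in\mathcal B}|\hat b(\boldsymbol\xi)|^2.$$
This function is continuous and takes values in $[0,1]$. It equals $1$ on each line $\mathbb R\mathbf w_i$, because there $e_{\boldsymbol\xi}$ is a function of $\langle\mathbf w_i,\mathbf x\rangle$.

**Part (a).** Let $b\in\mathcal B\cap V_k$, and let $\mathbf w$ be any unit vector. Expand $e_{\rho\mathbf w}$ in the basis $U_{l,\mathbf w}$. Only the term $l=k$ can have a nonzero inner product with $b$. By fact 1,
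$$\hat b(\rho\mathbf w)=c_b(\mathbf w)\,\rho^{-d/2}J_{k+d/2}(s\rho)$$
for some function $c_b$ of the direction alone.

Hence, under the probability measure $|\hat b|^2d\nu$, the radius $\|\boldsymbol\xi\|$ has density proportional to $J_{k+d/2}(s\rho)^2/\rho$. By fact 2, this density is exactly $s\,q_{k+d/2}(s\rho)$. Summing over $b$ and using (5),
$$\int_{\rho_0\le\|\boldsymbol\xi\|<\rho_0+W}\chi\,d\nu\le\frac{nsW}{|Q|}=\frac{nW}{v_d(r/2)^{d-1}}\le AW.$$
The last step uses $v_d\ge(2/\sqrt d)^d$.

**Part (b).** Define $g^*\in L_2$ by $\widehat{g^*}=\hat g\chi$. Each $|\hat b|^2$ is the Fourier transform of the autocorrelation of $b$, which vanishes outside the open ball of radius $r$. So if we replace $\chi$ by a finite partial sum, the resulting function vanishes outside $S^r$. These functions converge to $g^*$ in $L_2$, by dominated convergence on the Fourier side. Thus $g^*$ vanishes almost everywhere outside $S^r$, and in particular it is integrable.

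The Fourier transform of $g-g^*$ is the continuous function $\hat g(1-\chi)$, which vanishes on $\mathbb R\mathbf w_i$. Its restriction to that line is the Fourier transform of the image of the measure $(g-g^*)d\mathbf x$ under $\mathbf x\mapsto\langle\mathbf w_i,\mathbf x\rangle$. So that image is zero, and
$$\int h_i(\langle\mathbf w_i,\mathbf x\rangle)(g-g^*)(\mathbf x)\,d\mathbf x=0$$
for every locally bounded Borel $h_i$. Hence $\int Fg=\int_{S^r}Fg^*$. Cauchy–Schwarz and $\chi^2\le\chi$ finish the proof. □

### Proof of Proposition 5

*Proof.* Put $v=u/\eta$ on $\mathbb B^d$ and $v=0$ elsewhere. Then $\|v\|_2\le3\|u\|_2$, and the function $g=e^{i\phi}u$ equals $\psi v$.

Let $\Omega_j=\{jW\le\|\boldsymbol\xi\|<(j+1)W\}$ for $j\ge0$, and let $\Omega_{-1}=\emptyset$. Define $v_j$ by restricting $\hat v$ to $\Omega_{j-1}\cup\Omega_j\cup\Omega_{j+1}$. The $v_j$ are not random, and $\sum_j\|v_j\|_2^2\le3\|v\|_2^2$. Consider
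$$Y=\sum_{j\ge0}\Big(\int|\widehat{\psi v_j}|^{2p}d\nu\Big)^{1/p}.$$
By Minkowski's inequality and (D2), $(\mathbb EY^p)^{1/p}\le3\tau^{1-1/p}\|v\|_2^2$. By Markov's inequality, with probability at least $1-t^{-p}$,
$$Y\le3t\,\tau^{1-1/p}\|v\|_2^2.\tag{6}$$
This event does not refer to any network. Assume that it holds. Take any $F\in\mathcal R_n$, and let $\chi$ be given by Proposition 4 for its directions.

Multiplication by $\psi_0$ moves frequencies by at most $W$, so $\widehat{\psi_0v}=\widehat{\psi_0v_j}$ almost everywhere on $\Omega_j$. Write $\psi_1=\psi-\psi_0$, so that $|\psi_1|\le\delta$. Then
$$\hat g=\widehat{\psi v_j}+\widehat{\psi_1v}-\widehat{\psi_1v_j}\qquad\text{on }\Omega_j.$$
Apply the triangle inequality in $L_2(\chi\,d\nu)$, and bound the last two terms using $\chi\le1$ and Plancherel's theorem:
$$\Big(\int|\hat g|^2\chi\,d\nu\Big)^{1/2}\le\Big(\sum_j\int_{\Omega_j}|\widehat{\psi v_j}|^2\chi\,d\nu\Big)^{1/2}+(1+\sqrt3)\,\delta\|v\|_2.$$
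By Hölder's inequality on each shell and Proposition 4(a), the sum is at most $(AW)^{1-1/p}Y$. Squaring and using (6),
$$\int|\hat g|^2\chi\,d\nu\le\Big(6t(\tau WA)^{1-1/p}+18\delta^2\Big)\|v\|_2^2.$$
Now use $\|v\|_2^2\le9\|u\|_2^2$ and Proposition 4(b). □

### Proof of Proposition 6

*Proof.* Take $\eta(\mathbf x)=e^{-\|\mathbf x\|^2}$.

**(D1).** The function $\psi$ is a product of complex Gaussians, and
$$|\hat\psi(\boldsymbol\xi)|=\prod_j\sqrt\pi\,(1+\theta_j^2)^{-1/4}\exp\Big(-\frac{\xi_j^2}{4(1+\theta_j^2)}\Big).$$
So $|\hat\psi|d\nu$ has total mass $\prod_j(1+\theta_j^2)^{1/4}\le(3N)^{d/2}$. After normalization it is a centred Gaussian law, with independent coordinates of variance $2(1+\theta_j^2)\le10N^2$. Under that law, $\exp(\|\boldsymbol\xi\|^2/(40N^2))$ has mean at most $2^{d/2}$. With $W=10N\sqrt{d\log N}$, Markov's inequality gives
$$\int_{\|\boldsymbol\xi\|>W}|\hat\psi|\,d\nu\le(6N)^{d/2}N^{-5d/2}\le N^{-d}.$$
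Let $\sigma$ be the restriction of $\hat\psi\,d\nu$ to $\{\|\boldsymbol\xi\|\le W\}$, and use Fourier inversion.

**(D2).** This is a product form of the one-dimensional estimate of Strichartz (1977). We follow the convolution proof in Foschi (2007).

The map $(x,y,z)\mapsto(x+y+z,\ x^2+y^2+z^2)$ sends Lebesgue measure on $\mathbb R^3$ to a measure on $\mathbb R^2$ with density at most $\pi/\sqrt3$. Indeed, after a rotation it becomes $(t,\mathbf w)\mapsto(\sqrt3\,t,\ t^2+\|\mathbf w\|^2)$ with $\mathbf w\in\mathbb R^2$. Let $\Phi:\mathbb R^{3d}\to\mathbb R^{2d}$ apply this map in each coordinate. Then $\|H\circ\Phi\|_2^2\le(\pi/\sqrt3)^d\|H\|_2^2$ for every $H\in L_2(\mathbb R^{2d})$.

Put $V=\eta v\in L_1\cap L_2$. By duality, the image under $\Phi$ of the measure $V(\mathbf x)V(\mathbf y)V(\mathbf z)\,d\mathbf x\,d\mathbf y\,d\mathbf z$ has a density of squared $L_2$-norm at most $(\pi/\sqrt3)^d\|V\|_2^6$. The Fourier transform of this density at $(\boldsymbol\xi,-\boldsymbol\theta)$ is $\widehat{\psi v}(\boldsymbol\xi)^3$. By Plancherel's theorem in $\mathbb R^{2d}$,
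$$\int_{\mathbb R^d}\int|\widehat{\psi v}|^6\,d\nu\,d\boldsymbol\theta\le(2\pi^2/\sqrt3)^d\|V\|_2^6\le12^d\|v\|_2^6.$$
The density of $\boldsymbol\theta$ is at most $N^{-d}$. So (D2) holds with $p=3$ and $\tau^2=(12/N)^d$. □

### Proof of Proposition 7

*Proof.* Take $\eta(\mathbf x)=\prod_j(\sin x_j)/x_j$. On $\mathbb B^d$ we have $\eta\ge1-\|\mathbf x\|^2/6\ge1/3$. Also $\|\eta\|_2^2=\pi^d$, and $\eta$ is the average of $e^{i\langle\boldsymbol\omega,\mathbf x\rangle}$ over $\boldsymbol\omega\in[-1,1]^d$.

**(D1).** Since $|c\phi|\le2m$, truncating the Taylor series of $e^{ic\phi}$ before degree $16m$ causes an error of at most
$$\frac{(2m)^{16m}}{(16m)!}\le(e/8)^{16m}\le N^{-d}.$$
Let $\psi_0$ be $\eta$ times the truncated series. The frequencies of $\phi$ have norm at most $2N\sqrt d$. So those of $\psi_0$ have norm at most $32mN\sqrt d+\sqrt d\le W$.

**(D2).** For $p$-tuples $X=(\mathbf x_1,\dots,\mathbf x_p)$ and $Y=(\mathbf y_1,\dots,\mathbf y_p)$, put
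$$M(X,Y)=\mathbb E\exp\Big(ic\sum_{k=1}^p\big(\phi(\mathbf x_k)-\phi(\mathbf y_k)\big)\Big).$$
Let $\Delta=\sqrt{2p}/N$. Call $X$ and $Y$ *close* if every point of either tuple is within $\ell_\infty$-distance $\Delta$ of some point of the other. We claim that
$$|M(X,Y)|\le e^{-3p^2}\quad\text{if $X$ and $Y$ are not close.}\tag{7}$$

Let $\boldsymbol\omega$ have the law of $\boldsymbol\omega_1$, and put $Z=\sum_k(e^{i\langle\boldsymbol\omega,\mathbf x_k\rangle}-e^{i\langle\boldsymbol\omega,\mathbf y_k\rangle})$. Averaging over the $b_l$ and using independence gives
$$M(X,Y)=\big(\mathbb E\,J_0(c|Z|)\big)^m.$$
The characteristic function of $\boldsymbol\omega$ is
$$\Gamma(\mathbf z)=\prod_j\Big(\frac{\sin Nz_j}{Nz_j}\Big)^2.$$
It is nonnegative, and it is at most $1/(2p)$ when $\|\mathbf z\|_\infty>\Delta$.

By symmetry, we may assume that $\mathbf y_1$ is farther than $\Delta$ from every $\mathbf x_k$. Then
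$$\mathbb E\,Ze^{-i\langle\boldsymbol\omega,\mathbf y_1\rangle}=\sum_k\Gamma(\mathbf x_k-\mathbf y_1)-\sum_k\Gamma(\mathbf y_k-\mathbf y_1)\le\frac12-1.$$
So $\mathbb E|Z|\ge1/2$. Since $|Z|\le2p$, we have $|Z|\ge1/4$ with probability at least $1/(8p)$. Now $|J_0|\le1$ on $\mathbb R$, and $|J_0|\le0.99$ on $[1/4,\infty)$. Thus $|M(X,Y)|\le(1-1/(800p))^m\le e^{-3p^2}$, which proves (7).

Put $V=\eta v$, so that $\|V\|_2\le\|v\|_2$ and $\|V\|_1\le\pi^{d/2}\|v\|_2$. Write $V(X)=\prod_kV(\mathbf x_k)$. For $\mathbf s\in\mathbb R^d$, let $E_{\mathbf s}$ be the set of $p$-tuples with sum $\mathbf s$, with the measure $dX=d\mathbf x_1\cdots d\mathbf x_{p-1}$. Plancherel's theorem, applied to the $p$-fold convolution of $\psi v$, gives
$$\mathbb E\int|\widehat{\psi v}|^{2p}d\nu=\int_{\mathbb R^d}\int_{E_{\mathbf s}}\int_{E_{\mathbf s}}M(X,Y)\,V(X)\overline{V(Y)}\,dX\,dY\,d\mathbf s.$$
The integral converges absolutely, because $\||V|^{*p}\|_2\le\|V\|_1^{p-1}\|V\|_2$ by Young's inequality.

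On close pairs, use $|M|\le1$ and $2|V(X)V(Y)|\le|V(X)|^2+|V(Y)|^2$. Closeness is symmetric, and the tuples of $E_{\mathbf s}$ close to a given one have measure at most $(p(2\Delta)^d)^{p-1}$. So close pairs contribute at most $(p(2\Delta)^d)^{p-1}\|v\|_2^{2p}$.

By (7) and Young's inequality, the remaining pairs contribute at most
$$e^{-3p^2}\pi^{d(p-1)}\|v\|_2^{2p}\le N^{-d(p-1)}\|v\|_2^{2p},$$
where we used $e^p\ge N^d$ and $\pi\le N^2$. This is no larger than the bound for close pairs. Hence (D2) holds with $\tau=2p(2\Delta)^d=2p(\sqrt{8p}/N)^d$. □

## E OTHER RELATED WORK

Venturi et al. (2022) extend the method of Eldan & Shamir (2016) to heavy-tailed product densities. Bortolotto et al. (2026) prove a separation under the Gaussian measure when the norms of the individual neurons are bounded. Safran (2026) separates adjacent depths of ReLU networks with unrestricted weights, under specially constructed distributions.

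Safran et al. (2025) obtain an $O(1)$-Lipschitz hard function on the unit ball, for a particular distribution and exponentially bounded weights. Zhu & Ren (2026) determine the smallest support radius at which 1-Lipschitz targets give an exponential separation under product distributions. Our Lipschitz constants are much larger polynomials in $d$, and we do not improve these results in that respect.

For the uniform distribution on a ball of fixed dimension, the exponent $d-1$ in approximation by ridge functions is due to Maiorov (1999). Theorems 2 and 3 determine how the width changes with the density ratio, and the lower bound is attained by targets that are easy at depth 3.

Random targets appear in Eldan & Shamir (2016), who choose random signs for spherical shells, and in Kůrková & Sanguineti (2017), who use uniformly random functions on finite domains. The estimate (7) expresses near-independence of the values of a random network at separated points. Properties of this kind were studied for deep random networks by Das et al. (2019).
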